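# Inapproximability of Constraint Acquisition over Unknown Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Carbonnel and Himeur proved that it is NP-complete to decide whether a training set is consistent with a constraint network over a single unknown unary relation. We show that the problem remains hard when the learner may use a much larger language and make many errors. Suppose that a training set on $n$ variables is consistent with a network over one relation of arity $s$. For all fixed $r\ge s$ and $\varepsilon>0$, it is NP-hard to find a consistent network over $n^{s-\varepsilon}$ relations of arity $r$, whereas $n^s$ relations are easy to achieve. For $s=1$, on balanced training sets with repeated examples allowed, it is NP-hard even to reach accuracy $1/2+\varepsilon$ with such a language. If SAT has no subexponential algorithms, the hardness of finding a consistent network extends to arity $\Omega(\log n/\log\log n)$. In contrast, one relation of arity $O(\log n)$ can be found in polynomial time when scopes may repeat variables.

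## 1 Introduction

Constraint acquisition builds a constraint network from assignments that a user has labelled as solutions or non-solutions. Systems such as CONACQ [Bessiere *et al.*, 2017] and MODELSEEKER [Beldiceanu and Simonis, 2012] draw their constraints from a collection supplied in advance. Bessiere *et al.* [2023] removed this requirement. Their problem LANGUAGE-FREE ACQ asks for a consistent network over any language with at most $k$ relations of arity at most $r$. They proved that it is NP-complete for $k=r=1$, and we know of no stronger lower bound.

That theorem concerns exact optimization. It leaves open the possibility of an efficient learner that spends two relations where one would do, uses binary relations in place of unary ones, or misclassifies a few examples. In this paper we determine how much such relaxations can help. Let $n$ be the number of variables, and suppose that the examples are consistent with a network over one relation of fixed arity $s$.

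- **Number of relations.** For all fixed $r\geq s$ and $\varepsilon>0$, finding a consistent network over $n^{s-\varepsilon}$ relations of arity $r$ is NP-hard (Theorem 1). The exponent $s$ is optimal.
- **Accuracy.** For $s=1$ and the same bounds on the language, it is NP-hard to classify noticeably more than half of a balanced training set correctly, with examples counted with multiplicity (Theorem 2). The empty network already classifies half.
- **Arity.** If SAT has no subexponential algorithms, the first bound holds up to arity $\Omega(\log n/\log\log n)$ (Theorem 3). With repeated variables allowed in scopes, this is optimal up to a factor $O(\log\log n)$. It is optimal up to a constant factor when every negative example takes at least $\log n$ distinct values (Theorem 4).

The closest techniques come from computational learning theory. Pitt and Valiant [1988] derived hardness of learning from graph coloring. Alekhnovich *et al.* [2008] and Chalermsook *et al.* [2014] used products of coloring instances to obtain nearly optimal gaps for consistent formulas and, in the latter work, automata. We borrow this use of products. Khot and Saket [2008] proved hardness at accuracy $1/2+\varepsilon$ for learning two-term DNF with a constant number of terms. These results limit the size of the hypothesis. Here only its language is limited: a relation can be an arbitrary table and can be applied to any number of scopes. The main new step is a combinatorial lemma (Lemma 2) that controls all positions of a scope simultaneously.

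Section 2 gives the definitions. Section 3 presents the reduction, and Section 4 derives the lower bounds. Section 5 gives the upper bounds, and Section 6 concludes.

## 2 Background

We write $[k]=\{1,\dots,k\}$. Logarithms are in base 2.

### 2.1 Constraint Programming

A *vocabulary* $\langle X,D\rangle$ consists of a set $X$ of $n$ variables and a finite domain $D$. A *constraint* $\langle R,S\rangle$ of arity $r$ has a relation $R\subseteq D^r$ and a *scope* $S=(S_1,\dots,S_r)\in X^r$. An assignment $\phi:X\to D$ *violates* it if $\phi[S]\notin R$. A *network* is a set of constraints. It *accepts* the assignments that violate none of them and *rejects* the others. A *$(k,r)$-network* uses at most $k$ distinct relations, each of arity at most $r$.

As in the model of Bessiere *et al.* [2023], scopes range over all of $X^r$ and may repeat variables. Our lower bounds also hold if repetition is forbidden.

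### 2.2 Constraint Acquisition

An *example* $e$ is an assignment $\phi(e)$ labelled positive or negative. A *training set* $E$ is an explicit list of examples over a vocabulary, which is part of the input. The *accuracy* of a network is the fraction of the list that it classifies correctly, by accepting positive examples and rejecting negative ones. The network is *consistent* with $E$ if its accuracy is 1. We call $E$ *balanced* if half of its examples are positive. Examples may be repeated, which matters only in Theorem 2.

**Definition 1** (LANGUAGE-FREE ACQ [Bessiere *et al.*, 2023])**.** *The input is a training set $E$ and two integers $k,r$. The question is whether some $(k,r)$-network is consistent with $E$.*

### 2.3 Graph Coloring

Graphs have no loops. We write $\chi(G)$ for the chromatic number of $G$ and $\alpha(G)$ for its independence number. The following gap is due to Feige and Kilian [1998]. Zuckerman [2007] made the reduction deterministic in his proof that the chromatic number is inapproximable.

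**Fact 1.** *For every fixed $0<\eta<1/2$, it is NP-hard to distinguish $m$-vertex graphs with $\chi(G)\le m^\eta$ from those with $\alpha(G)\le m^\eta$.*

Graphs of bounded size can be handled directly, so we may always assume that $m$ is large.

## 3 From Coloring to Language Acquisition

### 3.1 Reduction Overview

Each variable represents a coloring of a tuple of vertices, and each negative example asks for some coloring of a given tuple. A proper coloring of the graph meets all these requests with one relation. If the graph has no large independent set, a network with few relations must reject many examples in the same way. Among them we find two such that a tuple forbidden for the first can be placed on the scope used for the second, inside a positive example.

### 3.2 The Construction

Let $1\le s\le r$ be integers, let $1/\eta\ge 8$ be an integer, and let $G$ be a graph on a set $V$ of $m$ vertices, with $m^\eta\ge 4r$. We set

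$$c=\lfloor m^\eta\rfloor,\quad t=r/\eta,\quad M=m^t,\quad L=c^t,\quad K=4rc^3,\quad B=K^tm^r.$$

These parameters satisfy

$$m\le m^r=M^\eta,\qquad L\le M^\eta,\qquad B\le M^{5\eta}. \tag{1}$$

Two elements of $V\times[c]$ *clash* if their vertices are adjacent and their colors are equal. Two pairs $(v,\gamma),(v',\gamma')\in V^t\times[c]^t$ *conflict* if $(v_i,\gamma_i)$ and $(v'_i,\gamma'_i)$ clash for some $i\in[t]$. The vocabulary is

$$X=[s]\times V^t\times[c]^t,\qquad D=X\cup\{\star\}.$$

Thus every variable also serves as a value, and $n=sML\le M^{1+2\eta}$. The variables $(a,v,\gamma)$ with a given $a$ form *part* $a$. Two elements of $X$ *conflict* if they lie in the same part and their pairs $(v,\gamma)$ conflict.

We use two kinds of assignments.

- For each *index* $\mathbf v=(v^1,\dots,v^s)\in(V^t)^s$, there is a negative example $e_{\mathbf v}$ with
$$\phi(e_{\mathbf v})[x]=\begin{cases}x&\text{if }x=(a,v^a,\gamma)\text{ for some }a,\gamma,\\ \star&\text{otherwise.}\end{cases}$$
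- An assignment is *safe* if there is a part in which every variable takes either $\star$ or a value that conflicts with it. All our positive examples will be safe.

**Lemma 1.** *If $\chi(G)\le c$, then some $(1,s)$-network rejects every $e_{\mathbf v}$ and accepts every safe assignment.*

*Proof.* Let $f:V\to[c]$ be a proper coloring, applied coordinatewise to tuples. Put $Y_a=\{(a,v,f(v)):v\in V^t\}$. No two elements of $Y_a$ conflict. Apply the relation $R=D^s\setminus(Y_1\times\dots\times Y_s)$ to every scope in $Y_1\times\dots\times Y_s$.

The example $e_{\mathbf v}$ violates the constraint on the scope $((a,v^a,f(v^a)))_{a\in[s]}$. Now let $\phi$ be safe, as witnessed by part $a$. No variable of $Y_a$ takes a value in $Y_a$, so $\phi$ satisfies every constraint. $\square$

### 3.3 Simultaneous Conflicts

A constraint of arity $r$ can inspect $r$ colorings of the same tuple. We therefore need two tuples that conflict under all of these colorings at once.

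**Lemma 2.** *Suppose that $\alpha(G)\le c$. Let $1\le\rho\le r$ and $W\subseteq V^t$ with $|W|>B$. For each $w\in W$, let $\gamma^1(w),\dots,\gamma^\rho(w)\in[c]^t$ be arbitrary. Then there are distinct $w,w'\in W$ such that $(w,\gamma^j(w))$ and $(w',\gamma^j(w'))$ conflict for every $j\in[\rho]$.*

*Proof.* Associate with $w$ the array with $t$ rows and $\rho$ columns whose cell $(i,j)$ contains $(w_i,\gamma^j_i(w))$. For a set $J$ of cells, let $W_J$ be the set of restrictions of these arrays to $J$, and let $d(J)$ be the number of columns that meet $J$. Choose $J$ to maximize

$$\Phi(J)=|W_J|\,(2c)^{d(J)}K^{-|J|}.$$

We first show that $J$ meets every column. A full column determines $w$, so $\Phi(J)\ge|W|K^{-t}>m^r$. On the other hand,

$$\Phi(J)\le (mc)^{|J|}(2c)^{|J|}K^{-|J|}\le m^{|J|}.$$

Hence $|J|>r$, and some column $j$ contains at least two cells of $J$. Let $(i,j)$ be one of them. Suppose that $J$ misses a column $j'$, and obtain $J'$ by replacing $(i,j)$ with $(i,j')$. The new cell still reveals $w_i$, so the restriction to $J$ is determined by the restriction to $J'$ and one color. Thus $|W_J|\le c|W_{J'}|$. Since $d(J')=d(J)+1$, we get $\Phi(J')\ge2\Phi(J)$, a contradiction.

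For each column $j$, pick a cell $p_j\in J$ in that column. Removing a cell lowers $d$ by at most one, so $\Phi(J\setminus\{p_j\})\le\Phi(J)$ gives

$$|W_{J\setminus\{p_j\}}|\le\frac{2c}{K}|W_J|=\frac{|W_J|}{2rc^2}. \tag{2}$$

We now prune $W_J$, by iterating a splitting argument known for independent sets in direct products of graphs (see [Zhu, 2011]). Put $Z_0=W_J$. For $j\in[\rho]$, let $Z_j$ consist of the $z\in Z_{j-1}$ for which some $z'\in Z_{j-1}$ agrees with $z$ outside $p_j$ and clashes with it at $p_j$.

Consider the elements of $Z_{j-1}\setminus Z_j$ that share a given restriction outside $p_j$. Their entries at $p_j$ are distinct, and no two of these entries clash. There are therefore at most $c\,\alpha(G)\le c^2$ of them. By (2), $|Z_{j-1}\setminus Z_j|\le|W_J|/(2r)$. It follows that $Z_\rho\neq\emptyset$.

Take $z^\rho\in Z_\rho$. For $j=\rho,\dots,1$, take $z^{j-1}\in Z_{j-1}$ that agrees with $z^j$ outside $p_j$ and clashes with it at $p_j$. Each cell $p_j$ changes exactly once along this sequence, so $z^\rho$ and $z^0$ clash at every $p_j$. Any $w,w'\in W$ whose arrays restrict to $z^\rho$ and $z^0$ satisfy the claim. $\square$

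### 3.4 Types and Partners

Let $N$ be any $(k,r)$-network on our vocabulary. For each index $\mathbf v$ such that $N$ rejects $e_{\mathbf v}$, fix a violated constraint $\langle R^{\mathbf v},S^{\mathbf v}\rangle$. A position $j$ is *active* if $e_{\mathbf v}$ does not assign $\star$ to $S^{\mathbf v}_j$. The *type* of $\mathbf v$ records:

- the relation $R^{\mathbf v}$ and the set of active positions;
- for each active position $j$, the part of $S^{\mathbf v}_j$ and the first position at which this variable occurs.

The number of types is at most

$$T=k(sr+1)^r.$$

Suppose that $\mathbf v$ and $\mathbf w$ have the same type. Let $\phi_{\mathbf v,\mathbf w}$ give the value $S^{\mathbf v}_j$ to the variable $S^{\mathbf w}_j$ for every active $j$, and $\star$ to all other variables. This is well defined because the two scopes repeat their active variables in the same pattern. No variable occupies both an active and an inactive position of $S^{\mathbf w}$, so

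$$\phi_{\mathbf v,\mathbf w}[S^{\mathbf w}]=\phi(e_{\mathbf v})[S^{\mathbf v}]\notin R^{\mathbf v}=R^{\mathbf w}. \tag{3}$$

Two distinct indices $\mathbf v,\mathbf w$ of the same type are *partners in part $a$* if $S^{\mathbf v}_j$ and $S^{\mathbf w}_j$ conflict at every active position $j$ whose variable lies in part $a$.

**Lemma 3.** *Suppose that $\alpha(G)\le c$. If a set of indices of the same type has more than $B$ distinct $a$-th components, then it contains two partners in part $a$.*

*Proof.* Keep one index for each $a$-th component. If the type has no active position in part $a$, any two of them are partners. Otherwise, let $j_1,\dots,j_\rho$ be these positions. For each index $\mathbf v$ that we kept, write $S^{\mathbf v}_{j_h}=(a,v^a,\gamma^h(v^a))$, and apply Lemma 2. $\square$

## 4 Hardness of the LANGUAGE-FREE ACQ Problem

### 4.1 Number of Relations

Let $E_G$ be the training set whose negative examples are all the $e_{\mathbf v}$, and whose positive examples are all safe assignments in which at most $r$ variables differ from $\star$. It has at most $M^s+(n^2+1)^r$ examples and can be built in time $n^{O(r)}$.

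**Lemma 4.** *If $\alpha(G)\le c$ and a $(k,r)$-network is consistent with $E_G$, then $k>n^{s(1-8\eta)}$.*

*Proof.* The network rejects every $e_{\mathbf v}$, so all $M^s$ indices have a type. If $\mathbf v$ and $\mathbf w$ were partners in some part, then $\phi_{\mathbf v,\mathbf w}$ would be a positive example, and by (3) it would be rejected. So there are no partners.

By Lemma 3, the indices of one type have at most $B$ distinct $a$-th components for each $a$. Each type therefore contains at most $B^s$ indices, and

$$M^s\le k(sr+1)^rB^s.$$

Since $sr+1\le(r+1)^s\le m^s$, we obtain $k\ge M^{s(1-6\eta)}$ from (1). The claim follows from $n\le M^{1+2\eta}$ and $(1+2\eta)(1-8\eta)<1-6\eta$. $\square$

**Theorem 1.** *Fix integers $r\ge s\ge1$ and $0<\varepsilon<1$. Given a training set $E$ on $n$ variables, it is NP-hard to distinguish the following cases:*

1. *some $(1,s)$-network is consistent with $E$;*
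2. *no $(n^{s-\varepsilon},r)$-network is consistent with $E$.*

*Proof.* Choose $\eta\le\varepsilon/(8s)$ with $1/\eta$ an integer, and map a graph $G$ from Fact 1 to $E_G$. If $\chi(G)\le m^\eta$, Lemma 1 gives the first case. If $\alpha(G)\le m^\eta$, Lemma 4 gives the second. As $r$ and $t$ are constants, the reduction takes polynomial time. $\square$

Taking $s=1$ shows in particular that LANGUAGE-FREE ACQ, which is in NP [Bessiere *et al.*, 2023], is NP-complete for every fixed pair $k,r\ge1$.

### 4.2 Accuracy

The proof of Lemma 4 exhibits only one error. To force errors on almost half of the examples, we let each positive example test many potential pairs of partners at once.

**Theorem 2.** *Fix an integer $r\ge1$ and $0<\varepsilon<1$. There is $\delta>0$ such that, given a balanced training set $E$ on $n$ variables, with repeated examples allowed, it is NP-hard to distinguish the following cases:*

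1. *some $(1,1)$-network is consistent with $E$;*
2. *every $(n^{1-\varepsilon},r)$-network has accuracy at most $1/2+n^{-\delta}$ on $E$.*

*Proof.* Use the construction with $s=1$ and $\eta\le\varepsilon/(2r+11)$. We omit the part from the notation. Indices are now elements $w\in V^t$, and the *group* of $w$ is the set of variables $\{w\}\times[c]^t$.

We first define the positive examples. An *instruction* is a tuple $(v,\gamma^1,\theta^1,\dots,\gamma^r,\theta^r)$ with $v\in V^t$ and $\gamma^j,\theta^j\in[c]^t$. To execute it on the group of $w$, go through $j=1,\dots,r$ and give the value $(v,\theta^j)$ to the variable $(w,\gamma^j)$ whenever the two conflict. There are $ML^{2r}$ instructions. Choose a prime $q$ with

$$8rm\,ML^{2r}\le q\le16rm\,ML^{2r}.$$

Identify the instructions with distinct residues modulo $q$, and identify $V^t$ with $[M]$.

For each $(\lambda,\lambda')\in\mathbb Z_q^2$, create a positive example as follows. Start with $\star$ everywhere and put $\xi_w=\lambda w+\lambda' \bmod q$ for every $w$. If $\xi_w$ is an instruction, call the group of $w$ *on* and execute $\xi_w$ on it. The resulting assignment is safe. In a uniformly random positive example, the $\xi_w$ are uniform and pairwise independent, and each group is on with probability $p\le1/(8rm)$.

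Let $E$ contain $M$ copies of each of these $q^2$ positive examples and $q^2$ copies of each of the $M$ negative examples $e_w$. This training set is balanced and computable in polynomial time. If $\chi(G)\le c$, Lemma 1 gives the first case.

Suppose now that $\alpha(G)\le c$, and let $N$ be a $(k,r)$-network with $k=\lfloor n^{1-\varepsilon}\rfloor\le M^{1-\varepsilon}L$. By (1), for large $m$,

$$256\,r\,m^4\,TB\,L^{2r}\le256\,r(r+1)^rM^{1-\varepsilon+(2r+10)\eta}\le M. \tag{4}$$

Let $A$ be the set of all $w$ such that $N$ rejects $e_w$. We claim that if $|A|\ge M/m$, then $N$ accepts less than a fraction $1/m$ of the positive examples.

Consider the graph on $A$ whose edges join partners. By Lemma 3, its independence number is at most $TB$. By (4), $|A|\ge2TB$. Turán's theorem then shows that its average degree is at least $|A|/(TB)-1\ge|A|/(2TB)$.

For each $w\in A$ and each partner $v$ of $w$, fix an instruction with first component $v$ whose execution on the group of $w$ gives $S^w_j$ the value $S^v_j$ at every active position $j$. To obtain one, list the required pairs, which all conflict, and repeat one of them if necessary. If there is no active position, any instruction starting with $v$ will do.

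Call $w$ *hit* if $\xi_w$ is one of the instructions fixed for $w$. This has probability $\deg(w)/q$. The number $H$ of hit indices therefore has expectation

$$\mu\ge\frac{|A|^2}{2TBq}\ge\frac{M}{32\,r\,m^3\,TB\,L^{2r}}\ge8m,$$

where the last step uses (4). Pairwise independence gives $\operatorname{Var}(H)\le\mu$. By Chebyshev's inequality,

$$\Pr[H\le\mu/2]\le4/\mu\le1/(2m).$$

Call a hit index $w$ *spoiled* if $S^w$ contains a variable from another group that is on, and let $H'$ count the spoiled indices. Each scope meets at most $r$ groups, so pairwise independence gives $\mathbb E[H']\le rp\mu$. By Markov's inequality,

$$\Pr[H'\ge\mu/2]\le2rp\le1/(4m).$$

With probability greater than $1-1/m$, some $w$ is thus hit and not spoiled. Let $v$ be the corresponding partner. The inactive positions of $S^w$ hold variables from other groups, and these variables have value $\star$. The example then agrees with $\phi_{v,w}$ on $S^w$, and $N$ rejects it by (3). This proves the claim.

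Hence $N$ is correct on less than a fraction $1/m$ of the negative examples, or on less than a fraction $1/m$ of the positive ones. Its accuracy is at most $1/2+1/(2m)$. Since $n\le m^{2t}$, we can take $\delta=1/(2t)$. $\square$

### 4.3 Arity

Lemma 4 does not require $r$ to be constant. Letting $r$ grow makes the reduction superpolynomial, so we need a stronger assumption than $\mathrm P\ne\mathrm{NP}$. We say that *SAT has no subexponential algorithms* if there is $\beta>0$ such that satisfiability of formulas of length $\nu$ cannot be decided in time $O(2^{\nu^\beta})$.

**Theorem 3.** *Assume that SAT has no subexponential algorithms. For every integer $s\ge1$ and every $0<\varepsilon<1$, there is $\delta>0$ such that no polynomial-time algorithm distinguishes the following cases for all sufficiently large $n$:*

1. *some $(1,s)$-network is consistent with $E$;*
2. *no $(n^{s-\varepsilon},\ \delta\log n/\log\log n)$-network is consistent with $E$.*

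*This holds even if every negative example takes at least $\log n$ distinct values.*

*Proof.* Choose $\eta$ as in Theorem 1. Fact 1 maps a formula of length $\nu$ to a graph with $m\le\nu^C$ vertices, for some constant $C$. Fix a positive rational $\kappa\le\min(\eta/2,\beta/(3C))$ and set $r=\lceil m^\kappa\rceil$. For large $m$ we have $s\le r$ and $4r\le m^\eta$, so $E_G$ is defined.

From $2^r\le n\le m^{2t}$ we obtain $\log n\le(2r/\eta)\log m$ and $\log\log n\ge\kappa\log m$. Hence $r\ge\delta\log n/\log\log n$ with $\delta=\eta\kappa/2$. By Lemmas 1 and 4, satisfiable formulas lead to the first case and unsatisfiable formulas to the second. Each negative example takes at least $L\ge2^t$ distinct values, and $2^t\ge 2t\log m\ge\log n$ for large $m$.

Building $E_G$ and running a polynomial-time algorithm on it takes time

$$n^{O(r)}=2^{O(r^2\log m)}\le2^{O(\nu^{2\beta/3}\log\nu)},$$

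which contradicts the assumption. $\square$

The method of Bessiere *et al.* [2023] minimizes the cost $k+r^2$. Our bounds apply to this objective as well.

**Corollary 1.** *Consider training sets that are consistent with a network of cost 2, that is, with $k=r=1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a consistent network of cost $O(1)$ for them. If SAT has no subexponential algorithms, the same holds for cost $o((\log n/\log\log n)^2)$.*

*Proof.* A network of cost $z$ is a $(z,\sqrt z)$-network. Running such an algorithm and checking its output would distinguish the two cases of Theorem 1 or Theorem 3, respectively, with $s=1$ and $\varepsilon=1/2$. $\square$

## 5 Finding Networks over Larger Languages

We now show that the lower bounds leave little room for improvement. The second construction below trades relations for arity by encoding a scope in a pattern of repeated variables.

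**Theorem 4.** *Fix $s\ge1$, and let $E$ be consistent with a $(1,s)$-network.*

1. *A consistent $(n^s,s)$-network can be computed in polynomial time.*
2. *Let $q\ge2$ and $\ell\ge0$ be integers, and suppose that every negative example is constant or takes at least $q$ distinct values. Then a consistent $(\lceil n^s/q^\ell\rceil,\ 2s+q+\ell)$-network, whose scopes may repeat variables, can be computed in time polynomial in $q$, $\ell$ and the size of $E$.*

*Proof.* We may assume that $E$ has a negative example. Let $N$ be a consistent network over one relation $R$. By padding its scopes, we may assume that $R$ has arity exactly $s$. Every negative example $e$ violates a constraint of $N$. So there is $S^e\in X^s$ on which $e$ differs from every positive example, and we can find one by exhaustive search.

For the first claim, put on each $S\in X^s$ the relation formed by the projections of the positive examples on $S$. All positive examples are accepted, and each negative example $e$ is rejected on $S^e$.

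For the second claim, observe that $(d,\dots,d)\notin R$ whenever the constant assignment $d$ is a negative example. Hence there is a single $S^0\in X^s$ on which every constant negative example differs from every positive example, since any scope of $N$ has this property. Find such an $S^0$ by exhaustive search.

Let $k=\lceil n^s/q^\ell\rceil$, and give each $S\in X^s$ a distinct code in $[k]\times[q]^\ell$. For each negative example $e$, choose variables $y_1,\dots,y_q$ that take distinct values in $e$, or arbitrary variables if $e$ is constant. If $S^e$ has code $(i,\omega)$, apply a relation $R_i$ to the concatenated scope

$$\widehat S^e=(S^0,\ S^e,\ y_1,\dots,y_q,\ y_{\omega_1},\dots,y_{\omega_\ell}).$$

Define $R_i$ as the set of projections of positive examples on the scopes to which it is applied. This network has polynomial size and accepts every positive example. It rejects every constant negative example, because all scopes begin with $S^0$.

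Suppose that it accepts a nonconstant negative example $e$, and let $(i,\omega)$ be the code of $S^e$. Then $\phi(e)[\widehat S^e]=\phi(e^+)[\widehat S^{e'}]$ for some positive example $e^+$ and some negative example $e'$ such that $S^{e'}$ has a code $(i,\omega')$. In this common tuple, the $q$ entries of the third block are distinct. The last block therefore forces $\omega'=\omega$, so $S^{e'}=S^e$. The second block now gives $\phi(e)[S^e]=\phi(e^+)[S^e]$, contrary to the choice of $S^e$. $\square$

The first claim shows that the exponents in Theorems 1 to 3 are optimal. In the second, the hypothesis always holds for $q=2$, so one relation of arity $\lceil s\log n\rceil+2s+2$ is always achievable. In particular, cost $O(\log^2n)$ is achievable in the setting of Corollary 1.

If every negative example takes at least $\log n$ distinct values, we may take $q=\lceil\sqrt{\log n}\,\rceil$ and $\ell=\lceil s\log n/\log q\rceil$. This gives one relation of arity $O(\log n/\log\log n)$, which matches Theorem 3 up to a constant factor.

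## 6 Conclusion

We strengthened the NP-hardness of LANGUAGE-FREE ACQ to a gap between one relation of arity $s$ and $n^{s-\varepsilon}$ relations of any fixed arity. For unary targets, the gap persists when the learner only has to beat the accuracy of the empty network by a constant. Like the original reduction, ours uses a domain that grows with the input.

Two questions remain open. The first is whether the arity threshold for arbitrary training sets is $\log n$, $\log n/\log\log n$, or something in between. The second is whether Theorem 3 can be proved assuming only $\mathrm P\ne\mathrm{NP}$.
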